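# A converse for computation over classical-quantum multiple access, with the exact capacity of pure-loss BPSK from two photons upward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders share a classical-quantum multiple access channel (cq-MAC), and the receiver wants only the modulo sum of their messages. Hayashi and Vázquez-Castro placed the capacity for this task between the affine-code rate $I(A\oplus B;Y)$ and a single-user capacity. We prove a new upper bound for every cq-MAC with inputs in a prime field and finite-dimensional output. For their main example, the pure-loss bosonic channel with equal-amplitude binary phase shift keying (BPSK), the bound equals $I(A\oplus B;Y)$ whenever the received mean photon number per sender is at least two. This determines the capacity in that range. For the same channel, we show that the capacity is strictly below the single-user capacity at every nonzero photon number. The bound also determines the capacity of a class of covariant cq-MACs over any prime field, in which the sum can be read unambiguously with small failure probability and states with equal sum share a common component.

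## I. Introduction

A relay that helps two users exchange messages need not decode either message. It can decode and broadcast their modulo sum. Nazer and Gastpar showed that linear codes can exploit this on classical multiple access channels [2]. Hayashi and Vázquez-Castro studied such computation (COMP) codes on a cq-MAC [1] and compared them with codes that decode both messages [3]. Their main theorem gives a lower bound on the computation capacity, attained by affine codes, and an upper bound, obtained by revealing one message to the receiver. For their BPSK channel, the two bounds do not meet at any nonzero photon number.

Related work on this model has concentrated on achievability. Nested coset codes [4] were carried over to the cq-MAC in [5] and combined with unstructured codes in [6]. Exact capacities are known in a different model, where entangled senders use separate noiseless or erasure links [7]. The closest converse known to us is that of Khisti, Hern and Narayanan [8]. It improves the cut-set bound for a classical erasure MAC but leaves a gap. We know of no earlier bound below the single-user capacity for the BPSK channel.

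In this work, we derive a new upper bound for finite-dimensional cq-MACs with inputs in $\mathbb F_p$ (Theorem 1). We show that it meets the lower bound of [1] for a class of channels over every prime field (Theorem 2), and for pure-loss BPSK with received amplitude $\alpha$ satisfying $|\alpha|^2\ge2$ (Theorem 3). The BPSK output is far from being a function of the modulo sum: at high power it reveals half a bit about each input. We also show that the upper bound of [1] is not attained for BPSK at any $\alpha\ne0$ (Theorem 4).

The proofs build on several known ideas. Comparing the true receiver with an artificial one through a telescoping identity [9] is the auxiliary receiver method of Gohari and Nair [10], [11]. The independence of the sum from each codeword, and a rate penalty for redundant codewords, were used in [8]. Theorem 4 uses the fact that capacity-achieving codes have nearly i.i.d. outputs [12], which was applied to interference channels in [13]. Our contribution is the choice of auxiliary receivers, an argument that charges their output redundancy to the rate, and single-letter inequalities that remain tight under quantum side information. The last of these relies on results of Frenkel [14] and Virosztek [15].

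## II. Results

### A. Upper bound on the rates of COMP codes

Logarithms are natural unless a base is shown, $h$ is the binary entropy, and all quantum systems are finite-dimensional. Let $p$ be a prime. A cq-MAC $\mathcal W$ maps inputs $a,b\in\mathbb F_p$ to a state $W_{a,b}$ on $Y$. We write $K=A\oplus B$.

A COMP code of length $n$ encodes independent uniform messages $M_A,M_B\in\mathbb F_p^\ell$ separately into $A^n$ and $B^n$. The encoders are arbitrary, and the receiver may apply any measurement to $Y^n$ to estimate $M_A\oplus M_B$. The capacity $C(\mathcal W)$ is the supremum of the rates $(\ell/n)\log p$ attainable with vanishing average error. Theorem 1 of [1] states that $\underline C(\mathcal W)\le C(\mathcal W)\le\overline C(\mathcal W)$, where

$$\underline C(\mathcal W)=I(K;Y)_{\rm uniform},\qquad \overline C(\mathcal W)=\min\Big\{\max_{P_A,b}I(A;Y|B=b),\ \max_{P_B,a}I(B;Y|A=a)\Big\}.\tag{1}$$

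To state our bound, we call $\sum_{a,b}|a,b\rangle\langle a,b|\otimes\rho_{ab}$ a *test state* if the $\rho_{ab}$ are positive semidefinite operators on a side system $U$ with total trace one. Any channel $(a,b)\mapsto G_{a,b}$, which we name by its output $G$, then produces $\rho_{GU}=\sum_{a,b}G_{a,b}\otimes\rho_{ab}$. Define

$$\Delta(G|U)=D(\rho_{GU}\,\|\,\bar G\otimes\rho_U),\qquad \bar G=p^{-2}\sum_{a,b}G_{a,b}.\tag{2}$$

We write $\Delta(G)$ when $U$ is discarded. The registers $A$, $B$, $K$ and $AB$ are also regarded as channel outputs. For example, $\Delta(A|U)=\log p-H(A|U)$.

A channel $T$ and a number $\beta\in(0,1)$ form an *admissible pair* if every test state satisfies

$$\beta^{-1}\Delta(X|U)+\Delta(T|U)\le2\Delta(AB|U)\qquad\text{for }X=A,B.\tag{3}$$

The pair $(K,1/2)$ is always admissible, by data processing. For an admissible pair, put

$$g_X(U)=\Delta(Y|U)-\beta\Delta(T|U)-(1-\beta)\Delta(X|U),\tag{4}$$

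$$\widehat C_{T,\beta}(\mathcal W)=\beta\log p+\max_{X=A,B}\ \sup\Big\{g_X(UV)-\frac7{10}g_X(V)-\frac\beta{20}\big(\Delta(A)+\Delta(B)\big)\Big\}.\tag{5}$$

The supremum runs over test states with a bipartite side system $UV$ whose marginal on $AB$ is a product distribution.

**Theorem 1.** *Let $(T,\beta)$ be admissible. Let $A^n$, $B^n$ and $S$ be pairwise independent finite random variables, and let $Y^n$ be the output of $n$ uses of $\mathcal W$. Then*

$$I(S;Y^n)\le n\,\widehat C_{T,\beta}(\mathcal W).\tag{6}$$

*Consequently, $C(\mathcal W)\le\min\{\overline C(\mathcal W),\widehat C_{T,\beta}(\mathcal W)\}$.*

Theorem 1 is proved in Appendix A. Although the side systems in (5) have unbounded dimension, we can evaluate the bound exactly in the following cases.

**Theorem 2.** *Let $0<\delta\le1$ and $0\le\epsilon\le\min\{\delta^2/12,\,1/(40\log p)\}$. Assume the following three conditions.*

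- *(a) There are a unitary $Z$ and nonzero $x,y\in\mathbb F_p$ with $ZW_{a,b}Z^\dagger=W_{a\oplus x,b\oplus y}$ for all $a,b$.*
- *(b) A completely positive, trace-nonincreasing map sends every $W_{a,b}$ to $(1-\epsilon)|a\oplus b\rangle\langle a\oplus b|\otimes W_{a,b}$.*
- *(c) There are states $\sigma_k$ with $W_{a,b}\ge\delta\sigma_{a\oplus b}$ for all $a,b$.*

*Then $C(\mathcal W)=\underline C(\mathcal W)$.*

The proof is in Appendix B. Condition (b) holds when states with different sums have nearly orthogonal supports. Indeed, suppose that $\|\sum_kv_k\|^2\ge(1-\epsilon)\sum_k\|v_k\|^2$ whenever each $v_k$ lies in the support of $\sum_aW_{a,k\ominus a}$. Then $\sum_kv_k\mapsto\sqrt{1-\epsilon}\sum_k|k\rangle\otimes v_k$ is a contraction, and it gives the required map. Since $\delta$ may be small, the output may reveal almost everything about the individual inputs.

### B. Application to BPSK over the pure-loss bosonic channel

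The BPSK channel $\mathcal W_\alpha$ of [1] has $p=2$, and its output is the coherent state

$$\big|((-1)^a+(-1)^b)\alpha\big\rangle.\tag{7}$$

Here $|\alpha|^2$ is the mean photon number that one sender alone would deliver to the receiver. The outputs span a space of dimension at most three. Put $c=e^{-2|\alpha|^2}$, so that $\overline C(\mathcal W_\alpha)=h\big(\frac{1-c}2\big)$ [1].

Distinct pure states have no common component, so Theorem 2 does not apply. Theorem 1 is nevertheless tight.

**Theorem 3.** *Let $T=A+B\in\{0,1,2\}$ be the classical integer sum. The pair $(T,4/5)$ is admissible, and for $|\alpha|^2\ge2$,*

$$C(\mathcal W_\alpha)=\widehat C_{T,4/5}(\mathcal W_\alpha)=\underline C(\mathcal W_\alpha)=H\Big(\nu_+,\nu_-,\frac{1-c^4}4\Big)-\frac12h\Big(\frac{1-c^4}2\Big),\tag{8}$$

*where $H$ is the Shannon entropy and $\nu_\pm=\frac18\big(3+c^4\pm\sqrt{(1-c^4)^2+16c^2}\big)$.*

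**Theorem 4.** *For every $\alpha\ne0$, we have $C(\mathcal W_\alpha)<\overline C(\mathcal W_\alpha)$.*

Theorem 3 is proved in Methods and Theorem 4 in Appendix C. Expanding for large photon number gives

$$\log2-C(\mathcal W_\alpha)=c^2\log2+O(c^4),\qquad \log2-\overline C(\mathcal W_\alpha)=\frac{c^2}2+O(c^4).\tag{9}$$

Thus computation asymptotically needs $2\log2\approx1.39$ times the redundancy of single-user communication.

### C. Consequences for networking tasks

Inequality (6) uses no algebraic structure. Let $M_A,M_B$ be independent and uniform on any finite set $\mathcal M$, and let $S=L(M_A,M_B)$ for any Latin square $L$ on $\mathcal M$, such as a group operation. Then $A^n,B^n,S$ are pairwise independent, even when the encoders use private randomness. For $|\alpha|^2\ge2$, Fano's inequality shows that every code recovering $S$ with error probability $P_e$ obeys

$$(1-P_e)\log|\mathcal M|\le n\,\underline C(\mathcal W_\alpha)+\log2.$$

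In this range, a compute-and-forward relay therefore gains no rate from another field or group, from nonlinear codes, or from the schemes of [5], [6] applied to independent uniform messages. Likewise, no other COMP code can increase the rate of the private information retrieval protocol of [1]. We make no claim about relaying or retrieval protocols that are not built on such codes.

## III. Discussion

For pure-loss BPSK, the upper bound of [1] is never attained at nonzero power, and the lower bound is the capacity once $|\alpha|^2\ge2$. The number two is a convenient sufficient value and has not been optimized. Some threshold is needed: the numerical comparison in [1] shows that decoding both messages beats $\underline C$ below $|\alpha|^2\approx0.18$. The capacity for $0<|\alpha|^2<2$ remains open, and the gap in Theorem 4 is not explicit in that range.

We do not claim that (5) is computable in general, or that it is below $\overline C$ for every channel. All our converses are weak converses. Exact capacities with thermal noise or homodyne detection would need further ideas, because our proof uses unambiguous discrimination of the output states.

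## IV. Methods

### A. A criterion for tightness

Expanding (2) gives

$$\Delta(G|U)=-H(G|U)-\operatorname{Tr}\rho_G\log\bar G=\mathbb E\,D(G_{A,B}\|\bar G)-I(AB;G|U).\tag{10}$$

A *flagged mixture* of channels selects one of them at random, independently of the inputs, and outputs the selection together with the result. We use three properties.

- **(P1)** We have $0\le\Delta(G|U)\le\Delta(AB|U)$, and processing $G$ cannot increase $\Delta(G|U)$.
- **(P2)** For a flagged mixture, $\Delta(\cdot|U)$ is the weighted average of its values for the component channels.
- **(P3)** For $X\in\{A,B,AB\}$, the difference $\Delta(XG|U)-\Delta(G|U)$ equals a linear function of $P_{AB}$ minus $H(X|GU)$. Hence processing $U$ cannot increase it.

The first is data processing, the second is additivity of relative entropy over direct sums, and the third follows from (10).

Given $T$, define

$$\begin{aligned}\zeta(U)&=\Delta(AB|U)-\Delta(A|U)=\log p-H(B|AU),\\ \xi(U)&=\Delta(AB|U)-\Delta(T|U),\\ \lambda(U)&=\Delta(T|U)-\Delta(Y|U).\end{aligned}\tag{11}$$

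Both $\zeta$ and $\xi$ are nonnegative. Since $\Delta(ABT|U)=\Delta(AB|U)$, property (P3) gives $\xi(V)\le\xi(UV)$. With $f_0(a,b)=D(T_{a,b}\|\bar T)-D(W_{a,b}\|\bar W)$, identity (10) gives

$$\lambda(U)=\mathbb Ef_0(A,B)-I(AB;T|U)+I(AB;Y|U).\tag{12}$$

In particular, $f_0(a,b)$ is the value of $\lambda$ for the deterministic input $(a,b)$.

**Lemma 1.** *Let $(T,\beta)$ be admissible and put $s=1-\beta$. Let $\eta_1,\eta_2\ge0$ satisfy $10\eta_1+7\eta_2\le3s$. Let $f:\mathbb F_p^2\to\mathbb R$ have all row and column averages equal to $\bar f$, with $\max f-\min f\le\beta/10$. Suppose that every test state satisfies*

$$\lambda(U)\ge\mathbb Ef(A,B)-sH(B|AU)-\eta_1\xi(U),\tag{13}$$

$$\lambda(U)\le s\zeta(U)+\eta_2\xi(U),\tag{14}$$

*and the same inequalities with $A$ and $B$ exchanged in $H(B|AU)$ and $\zeta$. Then $\widehat C_{T,\beta}(\mathcal W)\le\log p-\bar f$.*

*Proof.* We have $g_A=s(\zeta-\xi)-\lambda$. Hence

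$$g_A(UV)\le s\log p-\mathbb Ef-(s-\eta_1)\xi(UV),\qquad -g_A(V)\le(s+\eta_2)\xi(V).$$

Since $\xi(V)\le\xi(UV)$ and $\frac7{10}(s+\eta_2)\le s-\eta_1$, we obtain

$$g_A(UV)-\tfrac7{10}g_A(V)\le s\log p-\mathbb Ef.$$

The same holds for $g_B$. For independent inputs, the assumption on the averages gives

$$\mathbb Ef-\bar f=\sum_{a,b}\big(P_A(a)-p^{-1}\big)\big(P_B(b)-p^{-1}\big)f(a,b).$$

This sum does not change when the midpoint of the range of $f$ is subtracted from $f$. Pinsker's inequality therefore bounds its modulus by $\frac\beta{20}\cdot2\sqrt{\Delta(A)\Delta(B)}\le\frac\beta{20}(\Delta(A)+\Delta(B))$. Substitution into (5) completes the proof. ∎

### B. Entropy inequalities for two operators

For positive semidefinite operators, not necessarily normalized, put $H(\rho)=-\operatorname{Tr}\rho\log\rho$ and

$$\begin{aligned}F(\rho,\sigma)&=H(\rho)+H(\sigma)-H(\rho+\sigma),\\ j(\rho,\sigma)&=(\log2)\operatorname{Tr}(\rho+\sigma)-F(\rho,\sigma),\\ q(\rho,\sigma)&=\operatorname{Tr}(\rho+\sigma)-2\|\sqrt\rho\sqrt\sigma\|_1,\\ e_x(\rho,\sigma)&=\min_{0\le\Pi\le I}\big[x\operatorname{Tr}\rho(I-\Pi)+(1-x)\operatorname{Tr}\sigma\Pi\big].\end{aligned}$$

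The quantity $F$ is the conditional entropy of a bit whose unnormalized conditional states are $\rho$ and $\sigma$. It is symmetric, homogeneous and additive over direct sums, and it does not decrease under channels.

The quantity $j$ is twice the quantum Jensen–Shannon divergence. It is jointly convex and homogeneous, hence subadditive. Virosztek proved that $\sqrt j$ is a metric on the positive semidefinite matrices [15, Theorem 1].

Frenkel [14] proved that, for positive semidefinite $\rho,\omega$,

$$D(\rho\|\omega)=\operatorname{Tr}(\rho-\omega)+\int_{-\infty}^{\infty}\frac{\operatorname{Tr}((1-t)\rho+t\omega)_-}{|t|(t-1)^2}\,dt,$$

where $D(\rho\|\omega)=\operatorname{Tr}\rho(\log\rho-\log\omega)$ and $X_-\ge0$ is the negative part of $X$. Take $\omega=\rho+\sigma$. Only $t<0$ contributes. For $t=-(1-x)/x$ we have $x\operatorname{Tr}(\rho+t\sigma)_-=(1-x)\operatorname{Tr}\sigma-e_x(\rho,\sigma)$, so this substitution gives $-D(\rho\|\rho+\sigma)=\int_0^1e_x/(1-x)\,dx$. Adding the same formula with $\rho$ and $\sigma$ exchanged yields

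$$F(\rho,\sigma)=\int_0^1\frac{e_x(\rho,\sigma)}{x(1-x)}\,dx.\tag{15}$$

In particular, $F$ is monotone in each argument.

Finally, let

$$\Theta(v)=\log2-h\Big(\frac{1+\sqrt v}2\Big)=\sum_{k\ge1}\frac{v^k}{2k(2k-1)},$$

so that $v/2\le\Theta(v)\le v\log2$ on $[0,1]$.

**Lemma 2.** *Let $\phi,\phi'$ be pure states with $\operatorname{Tr}\phi\phi'=\mu$, and let $0\le\Pi\le I$. Then*

$$F(\rho\otimes\phi,\sigma\otimes\phi')\le\mu F(\rho,\sigma),\tag{16}$$

$$F(\rho\otimes\phi,\sigma\otimes\phi')\le\Theta(\mu)\big[\operatorname{Tr}(\rho+\sigma)-q(\rho,\sigma)\big],\tag{17}$$

$$(\log2)\,q(\rho,\sigma)\le j(\rho,\sigma)\le(\log2)\,\|\rho-\sigma\|_1,\tag{18}$$

$$\operatorname{Tr}\rho\Pi\le21\operatorname{Tr}\sigma\Pi+1.05\,q(\rho,\sigma).\tag{19}$$

*Proof.* Replacing a test $\Pi$ by $\Pi\otimes\phi+(I-\Pi)\otimes(I-\phi')$ multiplies both error terms in $e_x$ by $\mu$. Thus (15) gives (16).

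For (17), first take scalars $x,y\ge0$ with $x+y=1$, and put $v=(x-y)^2$. Diagonalizing $x\phi+y\phi'$ gives

$$F(x\phi,y\phi')=\Theta(v+\mu(1-v))-\Theta(v)=\int_0^\mu(1-v)\,\Theta'(v+t(1-v))\,dt.$$

The function $\sqrt{1-u}\,\Theta'(u)$ is decreasing, because it equals $r/(2\sinh r)$ at $u=\tanh^2r$. For $u=v+t(1-v)$ we have $u\ge t$ and $1-u=(1-v)(1-t)$. The integrand is therefore at most $\sqrt{1-v}\,\Theta'(t)$, and so

$$F(x\phi,y\phi')\le2\sqrt{xy}\,\Theta(\mu).$$

By homogeneity, this holds for all $x,y\ge0$. There is a measurement whose outcome weights $x_m,y_m$ on $\rho,\sigma$ satisfy $\sum_m\sqrt{x_my_m}=\|\sqrt\rho\sqrt\sigma\|_1$ [16]. Applying it to the first tensor factor and summing over outcomes proves (17).

The case $\mu=1$ of (17) is the first inequality in (18). The second follows by inserting into (15) the bound

$$e_x\ge2\min(x,1-x)\,e_{1/2},\qquad e_{1/2}=\tfrac14\big(\operatorname{Tr}(\rho+\sigma)-\|\rho-\sigma\|_1\big).$$

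Monotonicity of the fidelity gives $\sqrt{\operatorname{Tr}\rho\Pi}\le\sqrt{\operatorname{Tr}\sigma\Pi}+\sqrt{q(\rho,\sigma)}$. Squaring and using $2\sqrt{uv}\le20u+v/20$ gives (19). ∎

### C. Capacity of the BPSK channel

We now prove Theorem 3 by applying Lemma 1 with $T=A+B$, $\beta=4/5$, $\eta_1=0.03$ and $\eta_2=0.04$. These values satisfy $10\eta_1+7\eta_2=0.58\le0.6=3s$. Both $T$ and $\mathcal W_\alpha$ are symmetric in the senders, so it suffices to check each condition for one ordering of $A$ and $B$.

Let $|\psi_t\rangle=|(2-2t)\alpha\rangle$ be the output for $T=t$, with projector $\psi_t$. Then

$$\langle\psi_0|\psi_1\rangle=\langle\psi_1|\psi_2\rangle=c\le e^{-4},\qquad\langle\psi_0|\psi_2\rangle=c^4.$$

We fix a test state and omit the argument $U$ from $\zeta,\xi,\lambda$.

*Step 1: admissibility.* From the definitions,

$$\zeta=j(\rho_{00},\rho_{01})+j(\rho_{10},\rho_{11}),\qquad\xi=j(\rho_{01},\rho_{10}).$$

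Subadditivity of $j$, followed by the triangle inequality along $\rho_{00},\rho_{01},\rho_{10},\rho_{11}$, gives

$$\Delta(A|U)=j(\rho_{00}+\rho_{01},\rho_{11}+\rho_{10})\le j(\rho_{00},\rho_{11})+\xi\le\big(\sqrt{2\zeta}+\sqrt\xi\big)^2+\xi.\tag{20}$$

The square is at most $3\zeta+3\xi$. Hence $\Delta(A|U)\le4(\zeta+\xi)$, which is (3) for $\beta=4/5$.

*Step 2: inequality (14).* The Gram matrix of the three vectors is at least $(1-\sqrt2c-c^4)I\ge0.974\,I$. Therefore $|\psi_t\rangle\mapsto\sqrt{0.974}\,|t\rangle$ is a contraction. This is unambiguous discrimination [17]: it converts $Y$ into $T$ with probability $0.974$, and into an erasure symbol otherwise. By (P1) and (P2),

$$0\le\lambda\le0.026\,\Delta(T|U).\tag{21}$$

The square in (20) is also at most $6\zeta+\frac32\xi$. Thus

$$\Delta(T|U)=\Delta(A|U)+\zeta-\xi\le7\zeta+\tfrac32\xi.$$

It follows that $\lambda\le0.182\,\zeta+0.039\,\xi$, which implies (14).

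*Step 3: uncertainty that remains when $K$ is known.* By (12),

$$\lambda=\mathbb Ef_0-H(T|YU)=\mathbb Ef_0-H(K|YU)-H(T|KYU).\tag{22}$$

Put $\theta=\Theta(c^8)$, $q_0=q(\rho_{00},\rho_{11})$ and $q_1=q(\rho_{01},\rho_{10})$. By (17),

$$H(T|KYU)=F(\rho_{00}\otimes\psi_0,\rho_{11}\otimes\psi_2)\le\theta\Pr[K=0]-\theta q_0.\tag{23}$$

The term $\theta q_0$ is very small, but it is needed to cut off a logarithmic divergence in Step 5.

*Step 4: uncertainty about $K$.* Let $\mu=2c^2/(1-c^4)$, and choose unit vectors in $\mathbb C^2$ with $\langle\phi|\phi'\rangle=\sqrt\mu$. The assignment

$$\begin{aligned}|\psi_0\rangle&\mapsto\big(\sqrt{1-c^4}\,|\phi\rangle,\ 0,\ c^2\big),\\ |\psi_1\rangle&\mapsto\big(|\phi'\rangle/\sqrt2,\ |\phi'\rangle/\sqrt2,\ 0\big),\\ |\psi_2\rangle&\mapsto\big(0,\ \sqrt{1-c^4}\,|\phi\rangle,\ c^2\big)\end{aligned}$$

preserves inner products, so it defines an isometry into $\mathbb C^2\oplus\mathbb C^2\oplus\mathbb C$. Measure which summand is occupied. The third outcome implies $K=0$ and contributes no conditional entropy. With $\bar\rho=(\rho_{01}+\rho_{10})/2$, data processing, monotonicity of $F$ and (16) give

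$$H(K|YU)\le\mu\big[F(\rho_{00},\bar\rho)+F(\rho_{11},\bar\rho)\big].$$

We have $2H(\bar\rho)=H(\rho_{01})+H(\rho_{10})+\xi$. By concavity of $H$, every $\rho\ge0$ therefore satisfies $2F(\rho,\bar\rho)\le F(\rho,\rho_{01})+F(\rho,\rho_{10})+\xi$. Moreover,

$$\begin{aligned}H(B|AU)&=F(\rho_{00},\rho_{01})+F(\rho_{11},\rho_{10}),\\ H(A|BU)&=F(\rho_{00},\rho_{10})+F(\rho_{11},\rho_{01}).\end{aligned}\tag{24}$$

Consequently,

$$H(K|YU)\le\mu\big[\tfrac12H(B|AU)+\tfrac12H(A|BU)+\xi\big].\tag{25}$$

*Step 5: removal of $H(A|BU)$.* The two pairs in the second line of (24) arise from those in the first line in two ways: by exchanging the first arguments, or by exchanging the second arguments. In either case, reuse the optimal tests for the first line and apply (19) to the exchanged arguments. This gives

$$\begin{aligned}e_x(\rho_{00},\rho_{10})+e_x(\rho_{11},\rho_{01})\le{}&21\big[e_x(\rho_{00},\rho_{01})+e_x(\rho_{11},\rho_{10})\big]\\&+2.1\min\{xq_0,(1-x)q_1\}.\end{aligned}$$

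Let $\tau=c^6/5$. Integrate as in (15), using the first entry of the minimum for $x<\tau$ and the second for $x\ge\tau$. We obtain

$$H(A|BU)\le21H(B|AU)+2.1\Big[q_0\log\frac1{1-\tau}+q_1\log\frac1\tau\Big].$$

By (18), $q_1\le\xi/\log2$. Thus (25) becomes

$$H(K|YU)\le11\mu H(B|AU)+\mu\Big(1+1.05\log_2\frac1\tau\Big)\xi+1.05\,\mu\,q_0\log\frac1{1-\tau}.$$

The first two coefficients increase with $c$ on $(0,e^{-4}]$. At $c=e^{-4}$ we have $\mu<6.8\times10^{-4}$ and $\log_2(1/\tau)<37$, so they are below $1/5$ and $0.03$, respectively. The coefficient of $q_0$ is at most

$$\frac{0.42\,c^8}{(1-c^4)(1-\tau)}\le\frac{c^8}2\le\theta.$$

Combining this with (22) and (23) proves (13) for

$$f(a,b)=f_0(a,b)-\theta\,\mathbf 1\{a\oplus b=0\}.$$

*Step 6: the function $f$.* The photon-number parity operator exchanges $\psi_0$ and $\psi_2$ and fixes $\psi_1$. Hence $f$ depends only on $a\oplus b$, and its row and column averages agree. Applying (21) to deterministic inputs gives $0\le f_0\le0.026\log4$. Therefore $\max f-\min f<0.04<\beta/10$.

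For uniform inputs, (12) gives $\mathbb Ef_0=H(T|Y)$, and $H(T|KY)=\theta/2$. Thus $\bar f=H(K|Y)$. Lemma 1 now gives

$$\widehat C_{T,4/5}(\mathcal W_\alpha)\le\log2-H(K|Y)=\underline C(\mathcal W_\alpha).$$

Theorem 1 and the achievability result of [1] give $\underline C\le C\le\widehat C_{T,4/5}$, so all three are equal.

It remains to evaluate $\underline C$. The state $\bar W=\frac14\psi_0+\frac12\psi_1+\frac14\psi_2$ has eigenvalue $(1-c^4)/4$ in the odd-parity sector. Its two eigenvalues in the even sector are those of

$$\begin{pmatrix}(1+c^4)/4&c/2\\c/2&1/2\end{pmatrix},$$

namely $\nu_\pm$. Given $K=1$ the output is pure, and given $K=0$ its entropy is $h\big(\frac{1-c^4}2\big)$. This proves (8). ∎

## Appendix A. Proof of Theorem 1

### A. Telescoping identity

For $n$ uses of a channel $G$, put $\Delta(G^n|S)=D(\rho_{G^nS}\|\bar G^{\otimes n}\otimes\rho_S)$. Then $I(S;G^n)=\Delta(G^n|S)-\Delta(G^n)$. For two channels $G$ and $J$, let $V_i=(G^{i-1},J_{i+1}^n)$. We claim that

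$$\Delta(G^n|S)-\Delta(J^n|S)=\sum_{i=1}^n\big[\Delta(G_i|SV_i)-\Delta(J_i|SV_i)\big].\tag{26}$$

Indeed,

$$H(G^iJ_{i+1}^n|S)-H(G^{i-1}J_i^n|S)=H(G_i|SV_i)-H(J_i|SV_i).$$

Summing over $i$ and using the first expression in (10) proves the claim. Since the channels are memoryless, the $i$th summand is evaluated on a test state with inputs $A_i,B_i$ and side system $SV_i$.

The identity also holds without $S$. If $J$ is constant, it gives the chain rule $\Delta(G^n)=\sum_i\Delta(G_i|G^{i-1})$.

### B. Upper bound

Let $\hat A$ be the flagged mixture that outputs $A$ with probability $\beta$ and an erasure symbol otherwise. Define $\hat B$ likewise, and put $\gamma_A=\Delta(\hat A^n)$ and $\gamma_B=\Delta(\hat B^n)$. The chain rule and (P2) give

$$\gamma_B=\beta\sum_i\Delta(B_i|\hat B^{i-1})\ge\beta\sum_i\Delta(B_i),\tag{27}$$

and similarly for $\gamma_A$. Definitions (3) and (5) treat the senders alike, so we may assume $\gamma_A\le\gamma_B$.

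Our auxiliary receiver $J$ is the flagged mixture that outputs $T$ with probability $\beta$ and $A$ otherwise. It can be prepared from $(A,\hat B)$. Using first the independence of $S$ and $A^n$, and then that of $A^n$ and $B^n$, we find

$$\begin{aligned}I(S;J^n)&\le I(S;A^n\hat B^n)=I(S;\hat B^n|A^n)\\&\le I(B^n;\hat B^n|A^n)=I(B^n;\hat B^n)=n\beta\log p-\gamma_B.\end{aligned}\tag{28}$$

Next we bound the redundancy $\Delta(J^n)$ by the loss $\gamma_B$ in (28). By (P2) and (3), every test state satisfies

$$\Delta(J|U)-\Delta(\hat A|U)=\beta\Delta(T|U)+(1-2\beta)\Delta(A|U)\le2\beta\zeta(U).$$

Apply (26) without $S$ to the channels $J$ and $\hat A$. The side systems are $V_i'=(J^{i-1},\hat A_{i+1}^n)$. Since $(A_i,V_i')$ can be prepared from $(A^n,\hat B^{i-1})$,

$$\zeta(V_i')=\log p-H(B_i|A_iV_i')\le\log p-H(B_i|A^n\hat B^{i-1})=\Delta(B_i|\hat B^{i-1}).$$

Together with (27), this gives

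$$\Delta(J^n)\le\gamma_A+2\gamma_B\le3\gamma_B.\tag{29}$$

Finally, apply (26) to $Y$ and $J$, once with $S$ and once without it. Here $V_i=(Y^{i-1},J_{i+1}^n)$, and $\Delta(Y|U)-\Delta(J|U)=g_A(U)$. We obtain

$$\begin{aligned}I(S;Y^n)&=I(S;J^n)+\sum_i\big[g_A(SV_i)-\tfrac7{10}g_A(V_i)\big]+\tfrac3{10}\big[\Delta(J^n)-\Delta(Y^n)\big]\\&\le n\beta\log p+\sum_i\big[g_A(SV_i)-\tfrac7{10}g_A(V_i)\big]-\tfrac1{10}\gamma_B,\end{aligned}$$

where the inequality uses (28), (29) and $\Delta(Y^n)\ge0$. By (27),

$$\gamma_B\ge\tfrac12(\gamma_A+\gamma_B)\ge\frac\beta2\sum_i\big(\Delta(A_i)+\Delta(B_i)\big).$$

Since $A_i$ and $B_i$ are independent, each coordinate contributes at most $\widehat C_{T,\beta}(\mathcal W)$. This proves (6).

For a COMP code, take $S=M_A\oplus M_B$. Then $A^n,B^n,S$ are pairwise independent. Fano's inequality and the Holevo bound give $(1-P_e)\ell\log p\le I(S;Y^n)+\log2$. Hence $C(\mathcal W)\le\widehat C_{T,\beta}(\mathcal W)$. ∎

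## Appendix B. Proof of Theorem 2

Take $T=KY$ and $\beta=1/(1+\delta)$. Then $\beta\ge1/2$ and $s=1-\beta\ge\delta/2$. The hypotheses are preserved when the senders are exchanged, so we again check one ordering. For a test state, put

$$\chi=\Delta(AB|U)-\Delta(K|U)=\log p-H(A|KU).$$

By (c), $T$ can be prepared from the flagged mixture that outputs $K$ with probability $\delta$ and $AB$ otherwise. Hence

$$\xi\ge\delta\chi\ge\delta\Delta(A|U).$$

Together with $\zeta\ge0$, this gives (3).

By (b), $Y$ can be converted into $T$ with probability $1-\epsilon$, and into an erasure symbol otherwise. Therefore

$$0\le\lambda\le\epsilon\Delta(AB|U)=\epsilon\big(\zeta+\Delta(A|U)\big)\le\epsilon\zeta+\frac\epsilon\delta\xi,\tag{30}$$

$$H(K|YU)\le\epsilon H(K|U)\le\epsilon\big(H(B|AU)+\chi\big)\le\epsilon H(B|AU)+\frac\epsilon\delta\xi.\tag{31}$$

The middle step of (31) uses $H(K|U)=H(B|AU)+I(K;A|U)$ and $I(K;A|U)\le\chi$.

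By (12), $\lambda=\mathbb Ef_0-H(K|YU)$. Since $\epsilon\le s$, inequalities (31) and (30) give (13) and (14) with $f=f_0$ and $\eta_1=\eta_2=\epsilon/\delta$. These constants satisfy

$$10\eta_1+7\eta_2\le17\delta/12\le3s.$$

Applying (30) to deterministic inputs gives $0\le f_0\le2\epsilon\log p\le\beta/10$. By (a), $f_0(a\oplus x,b\oplus y)=f_0(a,b)$. Each of $x$ and $y$ generates the additive group of $\mathbb F_p$, so all row and column averages agree. Their common value is $H(K|Y)$ for uniform inputs.

Lemma 1 and Theorem 1 give $C(\mathcal W)\le\log p-H(K|Y)=\underline C(\mathcal W)$. The reverse inequality is from [1]. ∎

## Appendix C. Proof of Theorem 4

### A. A strict data processing inequality

Fix $\alpha\ne0$. The vectors $|\psi_0\rangle,|\psi_1\rangle,|\psi_2\rangle$ are linearly independent and pairwise nonorthogonal, and we work on their span. For $X=A,B$, put

$$\omega_X(U)=\Delta(XY|U)-\Delta(Y|U)\ge0.$$

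**Lemma 3.** *For every $u>0$ there is $\kappa(u)>0$ such that, for all test states and $X=A,B$, the inequality $\Delta(AB|U)\ge u$ implies $\omega_X(U)\ge\kappa(u)$.*

*Proof.* By symmetry, take $X=A$. We first show that, for trivial $U$, the only input distribution $P$ with $\omega_A=0$ is the uniform distribution $Q$.

By (P3), $\omega_A$ is a linear function of $P$ minus

$$F(P_{00}\psi_0+P_{01}\psi_1,\ P_{10}\psi_1+P_{11}\psi_2).$$

It is convex and nonnegative, and it vanishes at $Q$. If it vanishes at $P$, then it vanishes at $(P+Q)/2$, so the concavity inequality for $F$ is an equality there. Each $e_x$ in (15) is concave in $P$ and continuous in $x$, so equality holds for every $x\in(0,1)$. A test that is optimal at the midpoint is then optimal at both $P$ and $Q$.

An optimal test at $P$ maximizes $\operatorname{Tr}\Pi N_P$, where $N_P=\sum_tm_t(P)\psi_t$ and

$$m(P)=\big(xP_{00},\ xP_{01}-(1-x)P_{10},\ -(1-x)P_{11}\big).$$

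For $0<x<1/2$, the vector $m(Q)=\frac14(x,2x-1,x-1)$ has signs $(+,-,-)$. By Sylvester's law of inertia, $N_Q$ has one positive eigenvalue $\nu$ and two negative ones. Its unique optimal test is the projector onto the positive eigenvector $|v\rangle=\sum_tv_t|\psi_t\rangle$. The eigenvalue equation reads

$$m_t(Q)\langle\psi_t|v\rangle=\nu v_t\qquad(t=0,1,2).\tag{32}$$

Suppose that $\langle\psi_t|v\rangle=0$ for some $t$. Then $v_t=0$. These two conditions determine $v$ up to a scalar, independently of $x$, and its other two coefficients are nonzero. Equation (32) then fixes the ratio of the other two entries of $m(Q)$, which is possible for at most one $x$. So, apart from at most three values of $x$, all three overlaps $\langle\psi_t|v\rangle$ are nonzero.

An optimal test commutes with $N_P$, so $N_P|v\rangle=rN_Q|v\rangle$ for a scalar $r$. Linear independence and the nonzero overlaps give $m(P)=r\,m(Q)$. Hence $P_{00}=P_{11}$, and

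$$xP_{01}-(1-x)P_{10}=(2x-1)P_{00}$$

for infinitely many $x$. This forces $P=Q$.

Now take any sequence of test states with $\omega_A(U)\to0$, and fix two input pairs $(a,b)$ and $(a',b')$. Let $M$ be the outcome of a binary measurement on $U$ that attains $\|\rho_{ab}-\rho_{a'b'}\|_1$. By (P3), $\omega_A(M)\to0$. By continuity, every limit point of the distributions of $(A,B,M)$ has $\omega_A(M)=0$. This quantity is the average of $\omega_A$ over the conditional distributions given $M$. By the first part, $AB$ is therefore uniform and independent of $M$ at every limit point.

It follows that $\|\rho_{ab}-\rho_{a'b'}\|_1\to0$ for all pairs. As in Step 1 of Section IV-C, $\Delta(AB|U)=\Delta(A|U)+\zeta(U)$ is a sum of three values of $j$. By (18), it tends to zero. This proves the lemma. ∎

### B. Strict gap to the single-user capacity

Write $\overline C=\overline C(\mathcal W_\alpha)$. Let $E_A$ and $E_B$ be the channels with outputs $|(-1)^a\alpha\rangle$ and $|(-1)^b\alpha\rangle$. Controlled displacements convert $AY$ reversibly into $AE_B$, and $BY$ into $BE_A$. Each of the states $|\pm\alpha\rangle$ has relative entropy $\overline C$ with respect to their uniform mixture.

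Suppose that $C(\mathcal W_\alpha)=\overline C$. Then there is a sequence of codes with $I(S;Y^n)\ge n\overline C-o(n)$, where $S=M_A\oplus M_B$. Since

$$I(S;Y^n)\le I(B^n;Y^n|A^n)=I(B^n;E_B^n)=n\overline C-\Delta(E_B^n),$$

we have $\Delta(E_B^n)=o(n)$. Likewise, $\Delta(E_A^n)=o(n)$.

Put $\kappa_0=\min\{\overline C/2,\kappa(\overline C/2)\}>0$, and choose $s\in(0,1)$ with $s\log2\le\kappa(\kappa_0/2)$. Let $J$ be the flagged mixture that outputs $Y$ with probability $1-s$ and $A$ with probability $s$. By (26), with $V_i=(Y^{i-1},J_{i+1}^n)$,

$$I(S;Y^n)\le\Delta(Y^n|S)=I(S;J^n)+s\sum_i\big[\Delta(Y_i|SV_i)-\Delta(A_i|SV_i)\big]+\Delta(J^n).\tag{33}$$

We bound the three terms in turn.

For the first term,

$$I(S;J^n)\le I(B^n;J^n|A^n)\le\sum_iI(B_i;J_i|A_i)\le(1-s)n\overline C.\tag{34}$$

For the second term, (10) gives $\Delta(AY|U)-\Delta(A|U)=\overline C-I(B;E_B|AU)\le\overline C$. Thus every test state satisfies

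$$\Delta(Y|U)-\Delta(A|U)\le\min\{\Delta(AB|U),\ \overline C-\omega_A(U)\}\le\overline C-\kappa_0.\tag{35}$$

The last step uses the first entry when $\Delta(AB|U)<\overline C/2$, and Lemma 3 otherwise.

For the third term, note that $\Delta(Y|U)=\Delta(BE_A|U)-\omega_B(U)$ and

$$\Delta(BE_A|U)-\Delta(E_A|U)=\log2-H(B|E_AU)\le\zeta(U).$$

Hence

$$\Delta(J|U)-\Delta(E_A|U)\le\zeta(U)+s\Delta(A|U)-\omega_B(U)\le\zeta(U)+s\kappa_0/2.\tag{36}$$

The last step holds because $\Delta(A|U)\ge\kappa_0/2$ implies $\omega_B(U)\ge s\log2\ge s\Delta(A|U)$, by Lemma 3 and the choice of $s$.

Apply (26) without $S$ to $J$ and $E_A$, and call the side systems $V_i'$. The pair $(A_i,V_i')$ can be prepared from $(A^n,E_B^{i-1})$, so $\zeta(V_i')\le\Delta(B_i|E_B^{i-1})$. Write the state of $B_iE_B^{i-1}$ as $\sum_b|b\rangle\langle b|\otimes\rho_b$. Inequality (18) and the quantum Pinsker inequality give

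$$\Delta(B_i|E_B^{i-1})\le(\log2)\|\rho_0-\rho_1\|_1,\qquad\Delta(E_{B,i}|E_B^{i-1})\ge\tfrac12(1-c^2)\|\rho_0-\rho_1\|_1^2.$$

By the chain rule and the Cauchy–Schwarz inequality,

$$\sum_i\zeta(V_i')\le(\log2)\sqrt{\frac{2n\,\Delta(E_B^n)}{1-c^2}}=o(n).$$

Together with (36) and $\Delta(E_A^n)=o(n)$, this gives

$$\Delta(J^n)\le ns\kappa_0/2+o(n).\tag{37}$$

Substituting (34), (35) and (37) into (33) yields

$$I(S;Y^n)\le n\overline C-ns\kappa_0/2+o(n).$$

This contradicts the choice of the codes. ∎
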